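# A SHORT PROOF OF THE PFAFFIAN FORMULA FOR CONES OF CHEBYSHEV SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuously differentiable Chebyshev system on a compact interval or on the circle, Faybusovich expressed the characteristic function of the cone of nonnegative generalized polynomials, at any strictly positive polynomial, through a Pfaffian. We give a short self-contained proof that treats odd order, even order and periodic systems together. A polyhedral cone inscribed in the dual cone is cut into simplicial cones whose contributions are exactly the terms of a wedge power of one bivector, multiplied in even order by one vector. The bivector is a Riemann sum for the matrix under the Pfaffian. Neither the theory of principal representations nor de Bruijn's integration formula is used.

**Key words.** universal barrier, characteristic function of a cone, T-systems, Pfaffians, cyclic polytopes

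**AMS subject classifications.** 90C51, 90C34, 52B11

## 1. Introduction

An interior-point method for optimization over a closed pointed convex cone $K$ with nonempty interior needs a self-concordant barrier that can be evaluated. The universal barrier of Nesterov and Nemirovskii [11] is always available. Up to normalization it is the logarithm of the characteristic function

$$F(p)=\int_{K^*}e^{-\langle c,p\rangle}\,dc,\qquad p\in \operatorname{int}K, \tag{1.1}$$

where $K^*$ is the dual cone [8]. This integral is rarely known in closed form. Faybusovich [5, Theorems 4–6] evaluated it when $K$ is the cone of nonnegative generalized polynomials of a continuously differentiable Chebyshev system on a compact interval or the circle. The answer is given by a Pfaffian whose entries are one-dimensional integrals.

The proof in [5] starts from the Markov–Krein theorems on existence and uniqueness of principal representations, quoted from [9], with a separate version for the circle. It uses these representations as coordinates on $K^*$, computes the Jacobian, shows that the Jacobian keeps its sign, and evaluates the resulting multiple integral by a formula of de Bruijn [2].

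Two later approaches are closer to ours. Faybusovich and Gekhtman [6] computed (1.1) for Chebyshev systems on finite sets and recovered the interval case as a limit, relying on work of Krein, Nudelman and Schoenberg. Thus neither the idea of discretizing nor the evaluation in the finite case is new here. The other approach concerns the equivalent problem of finding the volume of the convex hull of a convex curve, which goes back to Schoenberg [13] and to [9]. Diehl and Reizenstein [3], for the moment curve, and Améndola, Lee and Meroni [1], in general, triangulate inscribed cyclic polytopes from one vertex. They identify the resulting sum with an iterated integral and pass to the limit by continuity of path signatures. An identity of de Bruijn's type then reduces the iterated integral to signed areas.

The purpose of this note is to remove the intermediate stages. With a suitable triangulation, the sum over the simplices is already the wedge power that defines the Pfaffian. No representation theorem, iterated integral or Pfaffian summation identity is needed, and the limit involves only monotone convergence and a Riemann sum in one variable. The triangulation itself is known: it is the lower triangulation of a cyclic polytope [4, 12], described by Gale's evenness condition [7]. We prove it in full by the usual sign count, which can be found, for instance, in [10, Corollary 3.4]. Our contribution is the direct passage from this triangulation to all three theorems of [5].

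We take for granted only three general facts about convexity in finite dimensions.

- A finitely generated cone with nonempty interior is the intersection of the closed half-spaces determined by its facets, and each facet is generated by the generators it contains.
- The second dual of a convex cone is its closure.
- The boundary of a convex set has measure zero.

## 2. Chebyshev systems and their cones

**Definition 1.** *Real functions $u_0,\dots,u_n$ form a Chebyshev system (T-system) of order $n$ on a set $E$ if, with $u=(u_0,\dots,u_n)^T$,*

$$\det\big(u(t_0),\dots,u(t_n)\big)\neq0 \tag{2.1}$$

*whenever $t_0,\dots,t_n\in E$ are distinct.*

We consider functions that are continuous on $[a,b]$ and form a T-system on $[a,b)$. This includes T-systems on $[a,b]$, such as $1,t,\dots,t^n$. It also includes periodic T-systems, such as $1,\cos t,\sin t,\dots,\cos\nu t,\sin\nu t$ on $[0,2\pi]$. The set $a\le t_0<\dots<t_n<b$ is connected, so the determinant (2.1) has a constant sign on it, which we denote by $\epsilon$.

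A generalized polynomial $p$ is identified with its vector of coefficients, so that $p(t)=\langle u(t),p\rangle$. The cones in (1.1) are

$$K=\{p\in\mathbf R^{n+1}: p(t)\ge0 \text{ on }[a,b]\},\qquad K^*=\{c\in\mathbf R^{n+1}:\langle c,p\rangle\ge0\text{ for all }p\in K\}.$$

We shall approximate $K^*$ by cones generated by finitely many vectors $x_0,\dots,x_N$. For $I\subset\{0,\dots,N\}$, let $x_I$ be the matrix with columns $x_i$, $i\in I$, in increasing order of $i$, and let $C_I$ be the cone generated by these columns.

**Definition 2.** *A set $I\subset\{0,\dots,N\}$ is paired if it is a disjoint union of pairs $\{j-1,j\}$ and, possibly, the singleton $\{0\}$.*

Such a decomposition is unique, as one sees by working down from the largest element. Moreover, $I$ is paired if and only if

$$\#\{i\in I: i>j\}\ \text{ is even for every } j\in\{0,\dots,N\}\setminus I. \tag{2.2}$$

Indeed, both conditions say that each maximal run of consecutive elements of $I$ either contains $0$ or has even length.

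**Lemma 1.** *Let $N>n$, and let $x_0,\dots,x_N\in\mathbf R^{n+1}$ satisfy $\det x_I>0$ whenever $|I|=n+1$. Then the cone $C$ generated by $x_0,\dots,x_N$ is the union of the cones $C_I$ with $I$ paired and $|I|=n+1$. Any two of these cones meet in a set of measure zero.*

*Proof.* Lift $x_j$ to $y_j=(x_j,h_j)\in\mathbf R^{n+2}$. If $|J|=n+2$ and $j=\max J$, expansion along the last row shows that $\det y_J$ is $h_j\det x_{J\setminus\{j\}}$ plus terms involving only earlier heights. Choosing $h_0,h_1,\dots,h_N>0$ in turn, each large enough, we make every $\det y_J$ positive. The cone $Y$ generated by the $y_j$ then has nonempty interior, and each of its facets is generated by exactly $n+1$ of the $y_j$.

For $|I|=n+1$, the hyperplane spanned by the columns of $y_I$ is the graph of the linear function $\ell_I$ with $\ell_I(x_i)=h_i$ for $i\in I$. A row operation gives

$$\det(y_I,y_j)=\big(h_j-\ell_I(x_j)\big)\det x_I .$$

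For $j\notin I$, sorting the columns shows that the left side has sign $(-1)^{\#\{i\in I:\,i>j\}}$. By (2.2), $Y$ lies on or above the graph of $\ell_I$ exactly when $I$ is paired. So the lower facets of $Y$ are those generated by $y_I$ with $I$ paired, and they project onto the corresponding cones $C_I$.

Over each $c\in C$ the cone $Y$ has a lowest point, because $Y$ is closed and its heights are nonnegative. This point belongs to a lower facet, since otherwise it could be moved down without violating any facet inequality. Hence $c\in C_I$ for some paired $I$. For every such $I$ the lowest point has height $\ell_I(c)$. Therefore, for distinct paired sets $I$ and $I'$, the intersection $C_I\cap C_{I'}$ lies in $\{\ell_I=\ell_{I'}\}$. This set is a hyperplane, since $\ell_I(x_j)<h_j=\ell_{I'}(x_j)$ for $j\in I'\setminus I$. ∎

## 3. Evaluation of the characteristic function

Let $e_0,\dots,e_n$ be the standard basis of $\mathbf R^{n+1}$. We identify $e_0\wedge\dots\wedge e_n$ with $1$, so that a wedge product of $n+1$ vectors is their determinant. Powers of bivectors are wedge powers. The Pfaffian of a skew-symmetric matrix $B=(b_{ij})$ of size $2\nu$ is defined by

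$$\frac1{\nu!}\Big(\sum_{i<j}b_{ij}\,f_i\wedge f_j\Big)^{\nu}=\operatorname{Pf}(B)\,f_1\wedge\dots\wedge f_{2\nu}, \tag{3.1}$$

where $f_1,\dots,f_{2\nu}$ are linearly independent vectors. Multiplying out gives the usual sum over permutations.

**Proposition 1.** *In the situation of Lemma 1, suppose that $\langle x_j,p\rangle=1$ for all $j$, and put $\omega=\sum_{j=1}^N x_{j-1}\wedge x_j$. Then*

$$\int_C e^{-\langle c,p\rangle}\,dc=\begin{cases}\omega^\nu/\nu!, & n=2\nu-1,\\[2pt] x_0\wedge\omega^\nu/\nu!, & n=2\nu.\end{cases} \tag{3.2}$$

*Proof.* The substitution $c=\sum_{i\in I}\rho_ix_i$, $\rho_i\ge0$, shows that the integral over $C_I$ is $\det x_I$. By Lemma 1, the left side of (3.2) is the sum of $\det x_I$ over all paired sets of size $n+1$.

The bivectors $x_{j-1}\wedge x_j$ commute and have square zero, so

$$\frac{\omega^\nu}{\nu!}=\sum_{1\le j_1<\dots<j_\nu\le N}x_{j_1-1}\wedge x_{j_1}\wedge\dots\wedge x_{j_\nu-1}\wedge x_{j_\nu}.$$

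Terms with a repeated index vanish. There remains one term for each paired set of size $2\nu$, with its factors in increasing order. Multiplying on the left by $x_0$ removes the terms that contain $x_0$ and leaves one term for each paired set of size $2\nu+1$, again in increasing order. ∎

We can now prove the formulas of [5]. Part (i) below contains Theorem 4 of that paper. Part (ii) contains its Theorem 5 (the interval) and Theorem 6 (the circle).

**Theorem 1.** *Let $u_0,\dots,u_n$ be continuously differentiable on $[a,b]$ and form a T-system on $[a,b)$, with sign $\epsilon$. Let $p$ be a generalized polynomial that is strictly positive on $[a,b]$, and put*

$$b_{ij}(p)=\int_a^b\frac{u_i(t)u_j'(t)-u_j(t)u_i'(t)}{p(t)^2}\,dt .$$

*(i) If $n=2\nu-1$, then*

$$F(p)=\epsilon\operatorname{Pf}\big(b_{ij}(p)\big)_{i,j=0}^{2\nu-1}.$$

*(ii) If $n=2\nu$ and $u(a)=(1,0,\dots,0)^T$, then*

$$F(p)=\frac{\epsilon}{p(a)}\operatorname{Pf}\big(b_{ij}(p)\big)_{i,j=1}^{2\nu}.$$

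*Proof.* Put $x(t)=u(t)/p(t)$. Then $\langle x(t),p\rangle=1$ and, since $u\wedge u=0$,

$$\Omega:=\int_a^b x\wedge x'\,dt=\int_a^b\frac{u\wedge u'}{p^2}\,dt=\sum_{i<j}b_{ij}(p)\,e_i\wedge e_j .$$

We show, with no condition on $u(a)$, that

$$F(p)=\begin{cases}\epsilon\,\Omega^\nu/\nu!, & n=2\nu-1,\\[2pt] \epsilon\,x(a)\wedge\Omega^\nu/\nu!, & n=2\nu.\end{cases} \tag{3.3}$$

By (3.1), the first line is (i). The second line gives (ii), because there $x(a)=e_0/p(a)$, and multiplication by $e_0$ removes all terms of $\Omega^\nu$ that contain $e_0$.

Replacing $u_0$ by $-u_0$ reflects $K^*$, $x$ and the coefficient vector of $p$ in a coordinate hyperplane, and reverses $\epsilon$. Neither side of (3.3) changes, so we may assume $\epsilon=1$.

For $2^k>n+1$, put $N=2^k-1$ and $t_j=a+j(b-a)2^{-k}$, $0\le j\le N$. These points lie in $[a,b)$, so Proposition 1 applies to the vectors $x_j=x(t_j)$. Let $C^{(k)}$ and $\omega_k$ be the corresponding cone and bivector. We let $k\to\infty$ in (3.2).

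On the left, the cones $C^{(k)}$ increase to a convex cone $D$. A generalized polynomial belongs to $D^*$ exactly when it is nonnegative at all the grid points, so $D^*=K$ by continuity. Hence $K^*$ is the closure of $D$ and differs from $D$ by a set of measure zero. By monotone convergence, the left side of (3.2) tends to $F(p)$.

On the right, $x_0=x(a)$ and

$$\omega_k=\sum_{j=1}^N x(t_{j-1})\wedge\big(x(t_j)-x(t_{j-1})\big)=\sum_{j=1}^N\int_{t_{j-1}}^{t_j}x(t_{j-1})\wedge x'(t)\,dt\ \longrightarrow\ \Omega, \tag{3.4}$$

because $x$ is uniformly continuous, $x'$ is bounded and $t_N\to b$. This proves (3.3). ∎

The following two extensions are not needed for Theorem 1.

**Remark 1.** The theorem holds for T-systems on $[a,b)$ that are merely continuous on $[a,b]$, provided $b_{ij}(p)$ is read as the Stieltjes integral

$$\int_a^b \frac{u_i}{p}\,d\Big(\frac{u_j}{p}\Big)-\frac{u_j}{p}\,d\Big(\frac{u_i}{p}\Big).$$

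Indeed, a nonzero generalized polynomial has at most $n$ zeros in $[a,b)$. So $f=u_i/p$ is either constant or takes each value at most $n$ times there. For any partition $s_0<\dots<s_m$ of $[a,b]$, each real number therefore lies strictly between $f(s_{j-1})$ and $f(s_j)$ for at most $n$ indices $j$. This gives

$$\sum_j|f(s_j)-f(s_{j-1})|\le n(\max f-\min f).$$

Thus $x$ is continuous and of bounded variation, and the first sum in (3.4) tends to $\int_a^b x\wedge dx$. The rest of the proof does not use derivatives.

**Remark 2.** The extension to weak Chebyshev systems, announced in [5] and studied in [6], follows by the classical Gaussian smoothing (see [9]). Suppose that the $u_i$ are continuously differentiable and linearly independent on $[a,b]$, and that the determinants in (2.1) are nonnegative for increasing points. Then Theorem 1 holds with $\epsilon=1$.

To see this, take $k$ so large that $x_0,\dots,x_N$ span $\mathbf R^{n+1}$, and for $0<q<1$ put

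$$x_j^{(q)}=\sum_{m=0}^N q^{(j-m)^2}x_m\Big/\sum_{m=0}^N q^{(j-m)^2}.$$

Up to positive factors, the minors of $(q^{(j-m)^2})$ are generalized Vandermonde determinants in the increasing positive numbers $q^{-2j}$, so they are positive. By the Cauchy–Binet formula, Proposition 1 applies to the $x_j^{(q)}$. The left side of (3.2) is $(n+1)!$ times the volume of the convex hull of $0$ and the generators, so both sides depend continuously on the generators. Letting $q\to0$ gives (3.2) for the $x_j$ themselves. The limit $k\to\infty$ is taken as before.
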